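# Averaging Beats the Best Expert in Online Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The online clustering algorithm of Choromanska and Monteleoni runs batch clustering experts on a sliding window of length $W$, and averages the centers they place closest to the current point. Its analysis compares this average with the best expert. For $k$-means++ experts, that gives a cumulative loss of $O(W\log k)$ times the optimal $k$-means cost of the stream, plus an additive term. We ask whether the average can be much better than every expert in it.

It can. With enough experts, each running ordinary $k$-means++ on a window of random length between $W/2$ and $W$, the uniform average has approximation factor $O(\log^8 k)$. The factor is independent of the window, the dimension and the stream length, and there is no additive term. Each of these experts alone can have factor $\Omega(k^{1/3})$. The random length is needed: on a common window of length $W\gtrsim k^2$, the average of $n$ experts has factor $\Theta(k+k\log(W)/n)$, and even exact $k$-means experts pay $\Omega(k)$. The main tool is a be-the-leader inequality for $k$-means++, which holds in Euclidean space and fails in $\ell_1$.

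## 1 Introduction

A simple way to cluster a data stream is to rerun a batch algorithm on the most recent observations. Choromanska and Monteleoni [6] gave this practice a worst-case guarantee. Their *Online Clustering with Experts* (OCE) algorithms treat batch algorithms as experts, and represent each arriving point by a weighted average of the experts' nearest centers.

In that analysis, averaging serves only to keep up with the best expert. But $k$-means++ is randomized, and its large errors come from occasionally missing a cluster. If a cluster at distance $D$ from the others is missed with probability $p$, one run pays about $pD^2$ per point, while the average of many runs pays about $p^2D^2$. We study what this squaring is worth over a whole stream.

### 1.1 The $k$-means objective and our results

Data sets are finite multisets in $\mathbb R^d$. Write $D(x,C)=\min_{c\in C}\|x-c\|$ and $\phi(X,C)=\sum_{x\in X}D(x,C)^2$. Let $OPT(X)$ be the minimum of $\phi(X,C)$ over sets of $k$ centers, where $k\ge2$.

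**Definition 1.** ***$D^2$ sampling** with $m$ centers picks a uniformly random data point. It then repeatedly picks a point $y$ with probability proportional to $D(y,C)^2$, where $C$ is the set picked so far. It stops after $m$ picks or when the cost is zero. The case $m=k$ is $k$-means++ [2].*

For $k$-means++ experts and $W$ at least a constant times $k^2$, we prove the following worst-case approximation factors.

| | One expert | Average of $n\ge k\log W$ experts |
|---|---|---|
| Window length $W$ | $\Theta(k\log W)$ | $\Theta(k)$ |
| Random length in $(W/2,W]$ | $\Omega(k^{1/3})$ | $O(\log^8k)$ and $\Omega(\log k)$ |

We also determine the value of extra centers on a common window. With $k\le m\le 2k-2$ centers per expert, the optimal factor for symmetric batch experts is $\Theta(k/(m-k+1))$, and averaging $\log W$ runs of $D^2$ sampling attains it. With $2k$ centers the factor is constant.

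### 1.2 Related work

The closest work is [6], and we know of no later improvement to its factor $W$. Regret bounds for centers announced before each point appear in [7, 8]. They rest on discretizing the space of centers. The algorithms of [3, 12] are built for the online setting and use a number of centers that grows with the stream. Sliding-window algorithms such as [4, 19] approximate the cost of the current window in small space. They do not address the summed loss of the newest points.

In the batch setting, $k$-means++ has ratio $\Theta(\log k)$ [2], a ratio that is now known exactly [16]. Extra centers make it constant [1, 13, 18]. These results bound a sum over all points of one data set, whereas we take one point from each of many overlapping data sets.

We borrow several ideas. Counting wasted picks is standard for $k$-means++ [2, 13, 17], and exponential clocks appear in [13]. Variance reduction by averaging underlies bagging [5]. Our function $g_t$ is a squared analog of the one defining the Mettu–Plaxton radius [14], and our count of scales follows the size bound for net-trees [9].

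## 2 Online $k$-means approximation

We use the evaluation framework of [6]. At time $t$, expert $i\in\{1,\dots,n\}$ clusters a window that ends with $x_t$, and reports its center $c_t^i$ closest to $x_t$. The algorithm outputs $\mathtt{clust}(t)=\sum_ip_t(i)c_t^i$, where the probability vector $p_t$ is determined by earlier rounds. Omitting the normalization in [6], its loss is
$$L_T=\sum_{t\le T}\|x_t-\mathtt{clust}(t)\|^2 .$$
The benchmark is $OPT_T=OPT(\{x_1,\dots,x_T\})$. For $b$-approximate experts on windows of length at most $W$, Theorem 6 of [6] bounds $L_T$ by $bW\cdot OPT_T$ plus a term proportional to $\log n$.

An expert that knew which point was newest could favor it. Our experts are batch algorithms, which treat their input as an unordered set.

## 3 Averaging randomized experts

### 3.1 Preliminaries

We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$. Logarithms are natural. The stream is fixed in advance.

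We run $D^2$ sampling on a data set $Y$ against a clock $u\ge0$. The first pick is at $u=0$. Afterwards each $y$ is picked at rate $D(y,C)^2$. The process is never stopped, and the output consists of its first $m$ picks.

Let $B\subsetneq Y$. For the process run on $Y\setminus B$, let $C'(u)$ be the picks made by time $u$, and let $\tau'$ be the time of the $m$th pick ($\infty$ if there is none). The processes on $Y$ and on $Y\setminus B$ can be coupled to agree until a point of $B$ is picked. Hence
$$\Pr(\text{no output center lies in }B)=\frac{|Y\setminus B|}{|Y|}\;\mathbb E\exp\Big(-\int_0^{\tau'}\phi(B,C'(u))\,du\Big).\tag{1}$$

### 3.2 Algorithms

**Algorithm 1** (two variants). The inputs are $n$, $W$ and $m\ge k$. At each time $t$, every expert performs steps 1 and 2 with fresh, independent randomness.

1. Choose a length $\ell$. In **Fixed-Window**, $\ell=W$. In **Random-Window**, $\ell$ is a uniform integer in $(W/2,W]$.
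2. Run $D^2$ sampling with $m$ centers on the last $\min(\ell,t)$ points, and report $c_t^i$.

The output is $\mathtt{clust}(t)=\frac1n\sum_ic_t^i$.

This is a member of the OCE family, since the Fixed-Share update [10] with $\alpha=1-1/n$ keeps the weights uniform. The reports at time $t$ are i.i.d., so for any weights determined by earlier rounds,
$$\mathbb E\|x_t-\mathtt{clust}(t)\|^2=\|x_t-\mathbb Ec_t^1\|^2+\mathbb E\|p_t\|_2^2\cdot\mathbb E\|c_t^1-\mathbb Ec_t^1\|^2 .$$
Uniform weights are therefore optimal. For these weights, writing $\delta_t=\|x_t-c_t^1\|$,
$$\tfrac1n\mathbb E\delta_t^2\ \le\ \mathbb E\|x_t-\mathtt{clust}(t)\|^2\ \le\ (\mathbb E\delta_t)^2+\tfrac1n\mathbb E\delta_t^2 .\tag{2}$$

**Running time analysis.** Either variant takes time $O(nmWd)$ per observation.

## 4 Performance guarantees

We first give two inequalities for a segment of the stream, which are proved in the appendix. We then derive approximation guarantees from them. Put $\kappa=1+k/(m-k+1)$.

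### 4.1 Bounds on a segment

The first inequality allows old points to be forgotten in any manner.

**Theorem 1.** *Suppose $\{y_1,\dots,y_t\}\subseteq X_t\subseteq X$ for $t=1,\dots,N$. Let $C_t$ be the output of $D^2$ sampling with $m\ge k$ centers on $X_t$. Then*
$$\sum_t\big(\mathbb ED(y_t,C_t)\big)^2\lesssim\kappa\,OPT(X),\qquad \sum_t\mathbb E\big[D(y_t,C_t)^2\big]\lesssim\kappa\log(2N)\,OPT(X).$$

Now suppose nothing is forgotten. If each $C_t$ were an exact optimum for $y_1,\dots,y_t$, the be-the-leader lemma [11] would give $\sum_tD(y_t,C_t)^2\le OPT(\{y_1,\dots,y_N\})$. For $k$-means++ this fails by a power of $k$ (Theorem 6). Our main inequality nearly restores it by taking the expectation before squaring.

**Theorem 2.** *Let $C_t$ be the output of $k$-means++ on $y_1,\dots,y_t\in\mathbb R^d$. Then*
$$\sum_{t\le N}\big(\mathbb ED(y_t,C_t)\big)^2\lesssim\log^8(2k)\cdot OPT(\{y_1,\dots,y_N\}).$$

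The difficulty is that $k$-means++ is not monotone. A new point near a cluster can lower that cluster's sampling rate and make it more likely to be missed. In Euclidean space, however, one point cannot divide the rates of many separated clusters by much more than 2. Halving a rate takes the square root of a miss probability, and averaging squares it again.

### 4.2 Approximation guarantees

**Theorem 3.** *On every stream, Fixed-Window satisfies*
$$\mathbb EL_T\lesssim\kappa\Big(1+\frac{\log 2W}{n}\Big)OPT_T .$$

*Proof.* Cut the stream into blocks of length $W$, the last possibly shorter. Apply Theorem 1 to each block, taking $X_t$ to be the window and $X$ to be the block together with its predecessor. Each point belongs to at most two such sets $X$, so their optima sum to at most $2\,OPT_T$. Thus
$$\sum_t(\mathbb E\delta_t)^2\lesssim\kappa\,OPT_T,\qquad\sum_t\mathbb E\delta_t^2\lesssim\kappa\log(2W)\,OPT_T.\tag{3}$$
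Now use (2). □

**Theorem 4.** *On every stream, Random-Window with $m=k$ satisfies*
$$\mathbb EL_T\lesssim\Big(\log^8(2k)+\frac{k\log 2W}{n}\Big)OPT_T .$$

*Proof.* Averaging the second bound in (3) over $\ell$ gives $\sum_t\mathbb E\delta_t^2\lesssim k\log(2W)\,OPT_T$.

By Jensen's inequality, $(\mathbb E\delta_t)^2\le\frac2W\sum_\ell(\mathbb E[\delta_t\mid\ell])^2$. Group the pairs $(t,\ell)$ by the nominal starting position $a=t-\ell+1$. The windows in one group are distinct prefixes of the segment $I_a$ indexed by $[a,a+W)\cap[1,T]$. Each point lies in $W$ segments, so Theorem 2 gives
$$\sum_t(\mathbb E\delta_t)^2\lesssim\frac{\log^8(2k)}W\sum_aOPT(I_a)\le\log^8(2k)\,OPT_T .$$
Again use (2). □

## 5 Lower bounds

In this section $K$ is a sufficiently large absolute constant. All streams constructed have $OPT_T>0$ and can be made arbitrarily long.

### 5.1 A common window

Call a batch algorithm *symmetric* if its centers lie in the convex hull of its input, and its output distribution ignores the input order and commutes with permutations of the coordinates. Examples are $D^2$ sampling and exact optimization with uniform tie-breaking.

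**Theorem 5.**

*(a) Let $k\le m\le2k-2$, $b\ge1$ and $W\ge Kbk$. There are streams on which $\mathbb EL_T\gtrsim\kappa\,OPT_T$ for every weighting rule and every collection of symmetric experts, rerun afresh on windows of length $W$, that return $m$ centers of expected cost at most $b$ times the window's $OPT$.*

*(b) For $m=k$ and $W\ge Kk^2$, Theorem 3 is tight for every $n$.*

*Proof.* Put $r=m-k+1$ and $N=\lfloor(W/k-3)/2\rfloor$. The stream uses $m+r$ standard basis vectors: a padding vector, $k-1$ regular vectors and $2r-1$ outliers. Form $J=\lfloor(k-1)/r\rfloor$ disjoint batches of $r$ regular vectors.

The stream has an even number of epochs, each of length $W$. An epoch begins with slots $A_1,S_1,B_1,\dots,A_J,S_J,B_J$.

- Slot $S_j$ always holds one copy of each vector in batch $j$.
- Slots $A_j$ and $B_j$ have length $rN$. In odd epochs, $A_j$ holds $N$ consecutive copies of each vector in batch $j$, and $B_j$ holds padding. In even epochs their roles are exchanged.

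The rest of the epoch holds one copy of each outlier, $N$ copies of each unbatched regular vector, and at least $N$ copies of the padding vector. This fits because $W\ge(2N+3)k$. Centers at the $k$ non-outliers cost at most $4r$ per epoch and per window.

(a) Take $t$ in slot $S_j$ of an even epoch. Batch $j$ and the outliers give $3r-1$ *light* vectors, each appearing once in the window. Every other vector appears at least $N\ge32b$ times.

Say an expert *serves* a basis vector $z$ if one of its centers has $\langle c,z\rangle>1/2$. A center serves at most one vector, so at least $r$ vectors are unserved. An unserved vector that is not light costs at least $N/4$, so the expected number of these is at most $16br/N\le r/2$. By symmetry among the light vectors, $x_t$ is unserved with probability at least $1/6$.

Thus $\mathbb E\langle c_t^i,x_t\rangle\le11/12$ for every $i$, conditionally on earlier rounds. The expected loss at time $t$ is therefore at least $1/144$. There are $Jr\ge(k-1)/2$ such times per two epochs, which gives the ratio $\Omega(k/r)$.

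(b) Now $r=1$. While $B_j$ is written in an even epoch, the multiplicity $a$ of $x_t$ in the window runs from $2$ to $N+1$. The outlier has multiplicity 1, and all other vectors have multiplicity at least $N$.

The $k+1$ vectors are equidistant. So if each receives an independent exponential clock with rate equal to its multiplicity, $k$-means++ omits the last to ring. For $a\le N/\log 2k$, comparing all clocks with $1/a$ shows that $x_t$ is omitted with probability at least
$$e^{-1}(1-e^{-1/a})(1-ke^{-N/a})\ge1/(4ea).$$
Summing over $a$ and $j$ gives $\sum_t\mathbb E\delta_t^2\gtrsim k\log W\cdot OPT_T$. Combine this with (2), and with part (a) for $b=O(\log k)$. □

### 5.2 Random windows

**Theorem 6.** *Consider Random-Window with $m=k$. For infinitely many $k$ and all $W\ge Kk^2$:*

*(a) there are streams on which each expert has expected loss $\gtrsim k^{1/3}\,OPT_T$;*

*(b) there are streams on which $\mathbb EL_T\gtrsim\log k\cdot OPT_T$ for every $n$.*

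*Proof.* A location of multiplicity $a$, at squared distance at least $\rho$ from all other locations, has rate at least $a\rho$ until it is picked. The picking times of such locations are thus bounded by independent exponential variables with these rates.

A *cloud* is a set of $100k$ points at pairwise squared distance $\eta$. Suppose $1\le j\le k$ and $\eta u\ge(j/k)\log2$. The number of cloud points picked by time $u$ then dominates a binomial variable of mean $50j$. By Chebyshev's inequality, it is at least $12j$ with probability at least $3/4$.

Both streams repeat a block. The block consists of $W$ copies of one cloud point, then the cloud, then $O(k^2)$ further points. A window ending among these further points contains the cloud and everything since, and nothing from earlier blocks. A center at the repeated point serves the cloud at cost at most $100k\eta$ per block.

(a) Let $\beta=2$, let $\nu\ge1$ be an integer, and put $q=2^\nu$ and $j=q^{\beta-1}$. Take $j$ stars. Each has a hub and $q^\beta$ leaves, which are at distance 1 from the hub and at squared distance $\beta$ from one another. Put $k=jq^\beta+j+1$ and $\eta=j/k$. Place the stars and the cloud at distance at least 2 from one another. The optimum is at most $100j$ per block.

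After the cloud, present $\nu$ copies of every leaf. Then, for each star in turn, present $\nu+1$ copies of its hub, followed by $(\beta-1)\nu$ more copies of each of its leaves.

Consider the arrival of copy number $\nu+1$ of a leaf $x$, and run the process on the window with all copies of $x$ removed. At time $\log 2$, a leaf of the current star is unpicked with probability at most $1/q$. For a leaf of any other star the bound is $q^{-\beta}$, because it either has multiplicity $\beta\nu$ or has no hub yet. So at most $2j$ of the remaining leaves are unpicked in expectation, and at most $8j$ with probability at least $3/4$. Counting $12j$ cloud picks as well, we get $\Pr(\tau'\le\log2)\ge1/2$.

The total rate of the copies of $x$ is at most $\nu+1$ once its hub is picked. Before that, it is at most four times the hub's rate. The time integral of the hub's rate has mean at most 1, so it is at most 4 with probability at least $3/4$. By (1), $x$ is missed with probability at least
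$$\tfrac12\cdot\tfrac14\cdot e^{-16}2^{-\nu-1}\gtrsim1/q,$$
and a miss means $\delta_t\ge1$. Summing over the $jq^\beta$ leaves,
$$\sum_t\mathbb E\delta_t^2\gtrsim q^{\beta-1}OPT_T,\qquad\sum_t(\mathbb E\delta_t)^2\gtrsim q^{\beta-2}OPT_T.\tag{4}$$
Since $k=\Theta(q^3)$, this proves (a).

(b) Let the cloud consist of orthogonal vectors of squared norm $1/(2k)$, so that $\eta=1/k$. For $j=k-1,\dots,1$, present $k$ copies of a new orthogonal vector $z_j$ of squared norm $1/j$. The optimum is at most $100$ per block.

Consider the first copy of $z_j$, where $j\ge\log4k$, and run the process without it. Each earlier $z_{j'}$ has rate at least 1, so all are picked by time $j$ with probability at least $3/4$. Counting the cloud, $\Pr(\tau'\le j)\ge1/2$. The rate of $z_j$ never exceeds $2/j$, so (1) shows that it is missed with probability at least $e^{-2}/4$. A missed $z_j$ is assigned a center orthogonal to it. Hence $\|z_j-\mathbb Ec_t^1\|^2\gtrsim1/j$. Summing over $j$ proves (b). □

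By the law of large numbers over blocks, for fixed $n$ the bound in (a) eventually holds almost surely for the best expert in hindsight. So no regret bound against the best expert can yield Theorem 4.

The construction in (a) also exists in $\ell_1$ with $\beta=4$. There $k=\Theta(q^7)$, and (4), applied to the prefixes of one block, shows that the factor in Theorem 2 would have to be $\Omega(k^{2/7})$.

## 6 Conclusions and future work

With enough independent $k$-means++ experts, the averaging rule of OCE removes the window length from the approximation factor. Randomizing that length then lowers the factor from linear to polylogarithmic in $k$, which no single such expert achieves.

We have not closed the gap between $\log k$ and $\log^8k$. It also remains open whether fewer than $k\log W$ experts suffice for a polylogarithmic factor, although (2) and Theorem 6 show that polynomially many in $k$ are needed.

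## Appendix A: Proof of Theorem 1

Let $\Phi=OPT(X)$. If $\Phi=0$, every location in $X_t$ is picked and there is nothing to prove. Otherwise fix optimal centers $c_1,\dots,c_k$ for $X$, called *sites*, with clusters $P_1,\dots,P_k$. Let $e(y)$ be the distance from $y$ to the nearest site, and let $\gamma_t$ be the site of $y_t$. Define
$$R_t=D(\gamma_t,C_t),\qquad g_t(s)=\sum_{y\in X_t}(s-\|y-\gamma_t\|)_+^2 .$$
Since $D(y_t,C_t)\le e(y_t)+R_t$, it suffices to bound $R_t$.

We use one published estimate ([2, 13]; see [17, Lemma 2]).

**Lemma 1.** *Let $Q$ be any subset of the data and $c$ any point. Conditionally on the past and on the next pick lying in $Q$, the expected cost of $Q$ after that pick is at most $5\phi(Q,\{c\})$. This includes the first pick.*

Given a partition of the data, call a pick *wasted* if its part already contains a pick. Let $Z(u)$ count the wasted picks by time $u$. Let $U(u)$ count the parts with no pick at time $u$, including empty parts. Costs never increase, so the rate of wasted picks is at most the sum of the parts' costs just after their first picks. If one center per part gives total cost at most $\Psi$, Lemma 1 therefore yields $\mathbb EZ(u)\le5\Psi u$.

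**Lemma 2.** *If a site other than $\gamma_t$ lies within $9s$ of $\gamma_t$, and $w=g_t(s)>0$, then*
$$\Pr(R_t>s)\lesssim\frac{\Phi}{(m-k+1)w}.$$

*Proof.* Let $B$ consist of the points of $X_t$ within $s$ of $\gamma_t$. We may assume $B\ne X_t$. Partition $X_t\setminus B$ by cluster, but merge what remains of $\gamma_t$'s cluster into that of the nearby site. A reassigned point has $e(y)>s$, so it is within $10e(y)$ of its new site. This gives $k-1$ parts of total cost at most $100\Phi$. For the process on $X_t\setminus B$,
$$\mathbb EZ(u)\le500\Phi u,\qquad\tau'\le u\ \Longrightarrow\ Z(u)\ge m-k+1+U(u).\tag{5}$$
Also $\phi(B,C'(u))\ge w$ by the triangle inequality. So (1) gives
$$\Pr(R_t>s)\le\mathbb Ee^{-w\tau'}=\int_0^\infty we^{-wu}\Pr(\tau'\le u)\,du.\tag{6}$$
Apply Markov's inequality to (5) and integrate. □

**Lemma 3.** *Let $s<s'$. Suppose $X_t$ has at least $j$ points within $s/2$ of $\gamma_t$, and at most $a$ points at distance in $(s,s']$ from $\gamma_t$. Then $\Pr(s<R_t\le s')\le16a/j$.*

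*Proof.* The event requires the first pick within distance $s'$ of $\gamma_t$ to lie in the annulus. Before that pick, $\rho=D(\gamma_t,C)$ exceeds $s'$. Each annulus point then has rate at most $4\rho^2$, and each of the $j$ inner points has rate at least $\rho^2/4$. For the initial uniform pick, all points have equal weight. □

Consider pairs $(t,s)$ with $s\in2^{\mathbb Z}$. A pair is *small* if $s<8e(y_t)$. Any other pair is *crowded* if some site, called a *witness*, lies at distance in $(s/8,8s]$ from $\gamma_t$, and *isolated* if there is no such site.

**Lemma 4.** *Let $A$ be a set of sites. Any family of crowded pairs, each having $\gamma_t$ and a witness in $A$, can be split into at most $18|A|$ groups with the following properties. Within a group, $s$ is constant. The $j$th member of a group, in order of $t$, satisfies $g_t(s)\ge js^2/2$.*

*Proof.* Farthest-first traversal gives nested sets $\mathcal N(\rho)\subseteq A$ with pairwise distances greater than $\rho$ and covering radius at most $\rho$. Assign $(t,s)$ to a group $(z,s)$, where $z\in\mathcal N(s/16)$ is within $s/16$ of $\gamma_t$. The points $y_{t'}$ of the first $j$ members lie in $X_t$ and within $s/4$ of $\gamma_t$. This gives the bound on $g_t(s)$.

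If the group $(z,s)$ is nonempty, a witness supplies another $z'\in\mathcal N(s/16)$ within $9s$ of $z$. If $z\in\mathcal N(32s)$, then $z'\notin\mathcal N(32s)$, and distinct such $z$ have distinct $z'$. So there are at most $2|\mathcal N(s/16)\setminus\mathcal N(32s)|$ groups at scale $s$. Each site belongs to this difference for at most nine values of $s$. □

We need two elementary inequalities. For $q\ge3/2$ and any numbers $p(s)\in[0,1]$,
$$\sum_{j\ge1}\min(1,\nu/j)^q\le3\nu,\qquad\Big(\sum_{s\in2^{\mathbb Z}}s\,p(s)\Big)^2\lesssim\sum_{s\in2^{\mathbb Z}}s^2p(s)^{3/2}.\tag{7}$$
The first follows by integration. For the second, call the right-hand sum $H^2$ and use $p(s)\le\min(1,(H/s)^{4/3})$.

*Proof of Theorem 1.* Put $\pi_t(s)=\Pr(s<R_t\le2s)$. If $R_t\in(s,2s]$ for a small pair, then $R_t\le16e(y_t)$. So small pairs contribute $O(\Phi)$ to both sums.

Fix $s$ and consider the isolated pairs. Their sites $\gamma_t$ split into classes of diameter at most $s/8$, at mutual distances greater than $8s$. For a class $G$, let $a_G$ count the points $y\in X$ within $2s$ of $G$ that have $e(y)\ge7s/8$. No point is counted for two classes. If $\gamma_t\in G$, every point at distance in $(s,2s]$ from $\gamma_t$ is counted in $a_G$.

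The $j$th pair of class $G$ has $j$ points of $X_t$ within $s/4$ of $\gamma_t$. So $\pi_t(s)\le16a_G/j$ by Lemma 3, and (7) gives
$$\sum_{\text{isolated}}s^2\pi_t(s)^{3/2}\lesssim\sum_ss^2\,\big|\{y\in X:e(y)\ge7s/8\}\big|\lesssim\Phi.\tag{8}$$

Split the crowded pairs into at most $18k$ groups by Lemma 4. By Lemma 2, the $j$th member of a group has $\pi_t(s)\lesssim\Phi/((m-k+1)js^2)$. Hence
$$\sum_{\text{crowded}}s^2\pi_t(s)^{3/2}\lesssim\frac{k\Phi}{m-k+1}.$$
The second inequality of (7) now proves the first claim.

For the second claim, we bound $\sum s^2\pi_t(s)$ in the same way, using $\sum_{j\le N}\nu/j\le\nu(1+\log N)$ in place of (7). □

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A, now with $X_t=\{y_1,\dots,y_t\}$, $X=X_N$ and $m=k$. Put $\lambda=\log2k$ and $\epsilon=1/(100\lambda)$.

We first show that many close pairs of clusters leave many parts without a pick, which delays the $k$th pick.

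**Lemma 5.** *Let a data set be partitioned into parts $Q_a$, possibly empty, with reference points $c_a$. Suppose there are at least $\mu$ disjoint pairs $\{a,b\}$ with*
$$\min(|Q_a|,|Q_b|)\,\|c_a-c_b\|^2\le v,\qquad\phi(Q_a,\{c_a\}),\ \phi(Q_b,\{c_b\})\le\epsilon^2v .$$
*Put $v'=(1+6\epsilon)^2v$. Then $\mathbb E\,2^{-U(u)}\le\exp(-\mu e^{-v'u}/20)$.*

*Proof.* Take a pair with $0<|Q_a|\le|Q_b|$, and let $\phi_a,\phi_b$ be the costs of its parts under any centers $C$. Minkowski's inequality gives
$$\sqrt{\phi_a}\le(1+\epsilon)\sqrt v+\sqrt{|Q_b|}\,D(c_b,C)\le(1+2\epsilon)\sqrt v+\sqrt{\phi_b}.\tag{9}$$

Call the first pick in $Q_a\cup Q_b$ a *success* if it leaves the other part with cost at most $v'$. We claim that, given the past and that the pick lands in this pair, success has probability at least $1/10$.

- Suppose it is the initial pick, or that $\phi_b\ge\phi_a/4$ just before it. Then it lands in $Q_b$ with probability at least $1/5$. Given this, Lemma 1 and Markov's inequality give $\phi_b\le16\epsilon^2v$ afterwards with probability at least $1/2$. By (9), this is a success.
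- Otherwise it lands in $Q_a$ with probability at least $4/5$. Here $2\sqrt{\phi_b}<\sqrt{\phi_a}$ and (9) already give $\phi_b\le v'$.

For times $u'\le u$, give each pair a value $V$:

- $V=e^{-v'u}/10$ before its first pick;
- $V=e^{-v'(u-u')}$ after a success, as long as the other part has no pick;
- $V=0$ otherwise.

A pair with an empty part instead has $V=1$ throughout.

The first pick in a pair does not decrease $V$ in expectation. After a success, $V$ grows at rate $v'V$ and drops to zero at rate at most $v'$. So each $V$ has nonnegative drift. A pick changes at most one value, so $\prod(1-V/2)$ is a supermartingale. Before the initial pick it is at most $\exp(-\mu e^{-v'u}/20)$, and at time $u$ it is at least $2^{-U(u)}$. □

Fix a *level* $w\in[\Phi/k,k^2\Phi]$. Define $s_t$ by $g_t(s_t)=w$, and put $v=2(1+\epsilon)^7w$ and $n_a(t)=|P_a\cap X_t|$.

Call a site $c_a$ *loose* if $\phi(P_a,\{c_a\})>\epsilon^2w$. At most $\Phi/(\epsilon^2w)$ sites are loose. Call two sites *close at time $t$* if
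$$\min(n_a(t),n_b(t))\,\|c_a-c_b\|^2\le v .$$
Let $\mu_t$ be the size of a maximum matching of close sites, and set
$$M_t=1+\mu_t+\Phi/(\epsilon^2w).$$
Since nothing is forgotten, $M_t$ is nonincreasing.

**Lemma 6.** *If a site other than $\gamma_t$ lies within $9s_t$ of $\gamma_t$, then*
$$\Pr(R_t>s_t)^2\lesssim\frac{\lambda^2\Phi}{wM_t}.$$

*Proof.* If $\mu_t<4+2\Phi/(\epsilon^2w)$, the right side is $\gtrsim\min(1,\Phi/w)$, and Lemma 2 suffices.

Otherwise $M_t\le2\mu_t$. Consider the process and partition in the proof of Lemma 2, with $s=s_t$. At least $\mu=\mu_t/2$ matched pairs avoid the loose sites and the two merged clusters. Deleting $B$ only shrinks their parts, so Lemma 5 applies to them. With $x=\mu e^{-v'u}/10$, it gives
$$\Pr(U(u)<x/4)\le2^{x/4}e^{-x/2}\le e^{-x/4}.$$

If $x\ge8\lambda$, then (5) gives $\Pr(\tau'\le u)\le2000\Phi u/x+k^{-2}$. If $x<8\lambda$, it gives $\Pr(\tau'\le u)\le500\Phi u\lesssim\lambda\Phi u/x$.

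For $u\le2\lambda/w$ we have $e^{v'u}\lesssim e^{2wu}$, because $v'=2w(1+O(\epsilon))$. In that range, therefore,
$$\Pr(\tau'\le u)\le\theta e^{2wu}+k^{-2},\qquad\text{where }\theta\lesssim\frac{\lambda^2\Phi}{w\mu}.$$
Larger $u$ contribute at most $k^{-2}$ to (6). Substituting $z=e^{-wu}$,
$$\Pr(R_t>s_t)\le\int_0^1\min(1,\theta/z^2)\,dz+2k^{-2}\le2\sqrt\theta+2k^{-2}.$$
Finally, $k^{-4}\le\Phi/(w\mu)$. □

Note that $g_t((1+\epsilon)s)\ge(1+\epsilon)^2g_t(s)$. Thus
$$w<g_t(\rho)\le(1+\epsilon)w\quad\Longrightarrow\quad s_t<\rho\le(1+\epsilon)s_t.\tag{10}$$
Let $\mathcal T_w$ be the set of $t$ for which some radius $\rho$ satisfying the left side of (10) lies in $(\sigma,2\sigma]$ for a crowded pair $(t,\sigma)$. Fix one such $\sigma=\sigma_t$. Then
$$s_t/2<\sigma_t<(1+\epsilon)s_t,\qquad g_t(\sigma_t)\le2w.\tag{11}$$
In particular, Lemma 6 applies to every $t\in\mathcal T_w$. Put $q_t=\Pr(s_t<R_t\le(1+\epsilon)s_t)$.

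**Lemma 7.** $\displaystyle\sum_{t\in\mathcal T_w}s_t^2q_t^2\lesssim\lambda^4\Phi$.

*Proof.* Since $0\le\mu_t\le k/2$, time splits into $O(\lambda)$ phases, in each of which $M_t$ exceeds half of its initial value $M$. We show that one phase contributes $O(\lambda^3\Phi)$.

Let $S$ consist of the loose sites and the endpoints of a maximum matching at the start of the phase. Then $|S|\le2M$. Throughout the phase, distinct $c_a,c_b\notin S$ satisfy
$$n_a(t)\,\|c_a-c_b\|^2>v.\tag{12}$$
Since a site $c_b\notin S$ is not loose, Minkowski's inequality also gives
$$\sqrt{g_t(s)}\ge(s-\|c_b-\gamma_t\|)\sqrt{n_b(t)}-\epsilon\sqrt w.\tag{13}$$

*Balls with small overlap.* For $c_a\notin S$, let $\Delta_a$ be the distance to the nearest other site outside $S$, or $\infty$ if there is none. Let $B_a$ be the closed ball about $c_a$ of radius $\rho_a=\Delta_a/\sqrt{2(1+\epsilon)}$. We claim that every point $x$ lies in at most $1+1/\epsilon$ of these balls.

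Indeed, if $x\in B_a\cap B_b$, then
$$\|c_a-c_b\|^2\ge2(1+\epsilon)\max(\|c_a-x\|^2,\|c_b-x\|^2).$$
So $x$ is neither center, and the unit vectors from $x$ toward $c_a$ and $c_b$ have inner product at most $-\epsilon$. The sum of $h$ such unit vectors has squared norm at most $h-h(h-1)\epsilon$, which proves the claim. This is Rankin's argument [15], and it is the step that requires Euclidean geometry.

Let $S'$ consist of $S$ and all $c_a\notin S$ whose ball contains a site of $S$. By the claim, $|S'|\lesssim\lambda M$.

*Times with $\gamma_t=c_a\notin S'$.* The ball $B_a$ contains no other site. By (13), $s_t\le(1+\epsilon)\sqrt{w/n_a(t)}$. By (12) and the choice of $v$, it follows that $\rho_a\ge(1+2\epsilon)s_t$. Hence every data point at distance in $(s_t,(1+\epsilon)s_t]$ from $c_a$ lies in $B_a$ and has $e(y)\ge\epsilon s_t\ge\epsilon\sigma_t/2$.

Group these times by $(a,\sigma_t)$. The $j$th time in the group $(a,\sigma)$ has $j$ points of $X_t$ within $\sigma/8\le s_t/2$ of $c_a$. By Lemma 3,
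$$q_t\le\frac{16}j\,\big|\{y\in X\cap B_a:e(y)\ge\epsilon\sigma/2\}\big|.$$
Using (7), (11) and the overlap bound, these times contribute at most a constant times
$$\sum_a\ \sum_{y\in X\cap B_a}\ \sum_{\sigma\le2e(y)/\epsilon}\sigma^2\ \lesssim\ \Phi/\epsilon^3\ \lesssim\ \lambda^3\Phi .$$

*Times with $\gamma_t\in S'$.* Enlarge $S'$ to a set $A$ by adding, for each of its sites, the two nearest sites outside $S$, or all of them if there are fewer than two. Then $|A|\lesssim\lambda M$.

We claim that $(t,\sigma_t)$ has a witness in $A$. Suppose not. It has some witness, which lies outside $A$ and hence outside $S$. The two sites $c_b,c_{b'}$ added for $\gamma_t$ are no farther from $\gamma_t$ than this witness. Neither is a witness, so both lie within $\sigma_t/8$ of $\gamma_t$. Then (12) gives $\sigma_t\sqrt{n_b(t)}>4\sqrt v>5\sqrt w$, and (13) gives $\sqrt{g_t(\sigma_t)}>4\sqrt w$. This contradicts (11).

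Lemma 4 now splits these pairs into $O(\lambda M)$ groups. By (11), the sum of $\sigma_t^2$ over one group is at most $4w$. By Lemma 6, these times contribute at most a constant times
$$\lambda M\cdot w\cdot\frac{\lambda^2\Phi}{wM}=\lambda^3\Phi .\qquad\square$$

*Proof of Theorem 2.* Split $\mathbb ER_t$ according to the pair $(t,s)$ with $R_t\in(s,2s]$ and the value of $g_t(R_t)$. We bound the $\ell_2$ norm, over $t$, of each piece.

*Small and isolated pairs.* These have norm $O(\sqrt\Phi)$, by the bound $R_t\le16e(y_t)$ for small pairs and by (7) and (8) for isolated pairs.

*Crowded pairs with $g_t(R_t)\notin(\Phi/k,k^2\Phi]$.* Let $\pi'_t(s)$ be the probability that this happens with $R_t\in(s,2s]$. Use the at most $18k$ groups of Lemma 4.

In one group, the members with $g_t(s)\le\Phi/k$ satisfy $\sum s^2\le2\Phi/k$. For the other members, the event forces $R_t>\max(s,g_t^{-1}(k^2\Phi))$. If such a member is $j$th in its group, Lemma 2 at that radius gives
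$$\pi'_t(s)\lesssim k^{-2}\min\Big(1,\frac{k^2\Phi}{js^2}\Big).$$
So each group has $\sum s^2\pi'_t(s)^{3/2}\lesssim\Phi/k$. By (7), this piece has norm $O(\sqrt\Phi)$.

*The remaining crowded pairs.* Cover $(\Phi/k,k^2\Phi]$ by $O(\lambda^2)$ intervals $(w,(1+\epsilon)w]$. By (10), level $w$ contributes at most $(1+\epsilon)s_tq_t$ to $\mathbb ER_t$ when $t\in\mathcal T_w$, and nothing otherwise. By Lemma 7, each level has norm $O(\lambda^2\sqrt\Phi)$.

The triangle inequality gives $\big(\sum_t(\mathbb ER_t)^2\big)^{1/2}\lesssim\lambda^4\sqrt\Phi$, as required. □
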